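\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,longtable}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Ma}{\mathbb{M}^\alpha}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{$\bullet$ #1.}\ }

\title{Nested loops and the price of robustness in planar robust optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study minimizers of the Eulerian model of robust optimal transport of De Masi, Marchese and Massaccesi on a planar leaf. One source feeds many evenly spread sinks, a vein of capacity $\theta$ costs $\theta^\alpha$ per unit length, and with probability $p$ a randomly placed disc of radius $\rho$ is destroyed. Let $h$ be the pay-off in case of damage, and assume that $\ell=(hp\rho)^{-1/(2-2\alpha)}$ lies well between the spacing of the sinks and $\rho$.

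For $\alpha<1/2$, if the pay-off of the intact leaf is large, we prove that every minimizer changes structure at the length $\ell$. At each scale $\ell\ll r\ll\rho$, most points are surrounded by loops of size at most $r$ which carry a circulation of order $r^2$. For $r\ll\ell$, few points are. The extra cost over the optimal tree is of order $\ell^{2\alpha-1}$ and the expected avoidable loss is of order $p\rho\ell$, with constants depending only on $\alpha$. For $1/2\le\alpha<1$ we prove the existence of the loops up to logarithmic factors, but not the matching bounds.
\end{abstract}

\maketitle

\section{Introduction and main results}

Optimal networks in branched transport are trees. The veins of a leaf, instead, form loops inside loops down to a smallest mesh, the areole, and only the finest veins end freely. De Masi, Marchese and Massaccesi \cite{DMM} introduced robust optimal transport to describe this kind of redundancy, and proved that minimizers exist. Their work leaves open whether minimizers have the structure that motivated the model. Does the risk of a single hole produce a whole hierarchy of loops? Where does the hierarchy stop, and how much does it cost?

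We study these questions for the following data.

\begin{itemize}
\item The ambient domain is $X=[-4,4]^2$ and the leaf is $\Omega=[-\frac12,\frac12]^2$.
\item The cost function is $\phi(t)=t^\alpha$, with $\alpha\in(0,1)$.
\item The source is $\nu^-=\delta_o$, with $o\in\partial X$. Given an integer $N\ge4$, we divide $\Omega$ into squares of side $\eta=1/N$ and choose any point, called a \emph{sink}, in the interior of each. The target $\nu^+$ gives mass $\eta^2$ to each sink, and $\nu=\nu^+-\nu^-$.
\item With probability $a_0=1-p\in(0,1)$ there is no damage: $S_0=\emptyset$. Otherwise one open disc $S_i=B_\rho(z_i)$ is destroyed, where $\rho\le\frac14$. We divide $Q_0=[-1,1]^2$ into $4N^2$ squares of side $\eta$, choose any center $z_i$ in each, and give it probability $a_i=p/(4N^2)$.
\item The pay-off is a constant $h_0>0$ for $i=0$, and a constant $h_i=h>0$ for $i\ge1$.
\end{itemize}

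A competitor consists of a \emph{network}, namely a $1$-rectifiable measure $\mu=\theta\Hh^1\llcorner E$ in $X$, and of rectifiable $1$-currents $T_i$, the \emph{recovery plans}, with
\[
\|T_i\|\le\mu,\qquad \supp T_i\subseteq X\setminus S_i,\qquad(\partial T_i)^\pm\le\nu^\pm .
\]
Its energy is
\begin{equation}\label{energy}
\Ma(\mu)-\sum_i a_ih_i\,|\partial T_i|(X),\qquad\text{where }\ \Ma(\mu)=\int_E\theta^\alpha\dd\Hh^1 .
\end{equation}
A minimizer exists by \cite[Theorem 1.1]{DMM}. No underlying graph is prescribed, and no regularity of minimizers will be assumed.

The relevant length can be guessed as follows. A mesh of size $r$ made of veins of capacity $r^2$ costs about $r^{2\alpha-1}$. Without it, a layer of width $r$ around the hole should dry out, which costs about $hp\rho r$. The two quantities agree when $r$ equals
\[
\ell:=(hp\rho)^{-\frac1{2-2\alpha}} .
\]
\emph{We assume throughout that $\eta\le\ell\le\rho$.} When $\alpha<\frac12$ we also assume
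\begin{equation}\label{H}
(1-p)h_0\ge C_0N^3,
\end{equation}
with $C_0=C_0(\alpha)$ large. The only role of \eqref{H} is to ensure that all sinks are fully served when there is no damage. The choice $h_0=h$ is allowed, and corresponds to rare damages.

\subsection{Loops above the length $\ell$}
For each $r>0$ fix any grid of closed squares of side $r$ parallel to the axes. We call $u\in L^1(\mathbb R^2)$ a \emph{circulation at scale $r$} in $\mu$ if
\[
u\mathbf 1_Q\in BV(\mathbb R^2)\quad\text{and}\quad|D(u\mathbf 1_Q)|\le\mu\qquad\text{for every square $Q$ of the grid}.
\]
By the coarea formula and the structure of planar sets of finite perimeter \cite{ACMM}, the level lines of $u\mathbf 1_Q$ are rectifiable Jordan curves in $Q$ which run along the network. Together they load no vein beyond its capacity, and for a.e.\ $x$ those surrounding $x$ have total weight at least $u(x)$. We set
\[
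\Phi(r,\e):=\sup\Big\{\,\big|\{x\in\Omega: u(x)\ge\e r^2\}\big|\ :\ u\text{ is a circulation at scale $r$ in }\mu\Big\}.
\]
Thus $\Phi(r,\e)$ measures the fraction of the leaf surrounded by loops of size at most $r$ which can carry $\e$ times the demand of a square of side $r$. For a tree, $\Phi\equiv0$.

\begin{theorem}\label{thm:loops}
Let the data be as above, with \eqref{H} if $\alpha<\frac12$. Set $\kappa=\frac{1-\alpha}{20}$ and
\[
L=1\ \text{ if }\alpha<\tfrac12,\qquad L=\log N\ \text{ if }\alpha=\tfrac12,\qquad L=\log(1/\ell)\ \text{ if }\alpha>\tfrac12 .
\]
There is $C=C(\alpha)$ such that every minimizer of \eqref{energy} satisfies
\[
\Phi(r,\e)\ge1-CL\e^\kappa\qquad\text{whenever }\ \e\in(0,1)\ \text{ and }\ \e^{-1/\kappa}\ell\le r\le\e^2\rho .
\]
\end{theorem}

The damages have a single size, yet loops appear at all the intermediate scales. Choosing $CL\e^\kappa=\frac12$ and the smallest admissible $r$, we also get a count. If $\ell(2CL)^{2/\kappa^2}\le\rho$, the network contains at least $\frac12(2CL)^{-2/\kappa^2}(hp\rho)^{1/(1-\alpha)}$ Jordan curves with disjoint interiors.

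\subsection{Sharpness and the price of robustness}
For $\alpha<\frac12$ we show that the hierarchy stops at $\ell$, and we determine its cost. Let
\[
\Delta:=\Ma(\mu)-\min\{\Ma(\|T\|):T\text{ rectifiable in }X,\ \partial T=\nu\}
\]
be the extra cost over the classical optimal network. Let
\[
D:=\sum_{i\ge1}a_i\big(\nu^+(X\setminus S_i)-(\partial T_i)^+(X)\big)
\]
be the expected demand which lies outside the hole and is nevertheless not served.

\begin{theorem}\label{thm:sharp}
Let $\alpha<\frac12$ and assume \eqref{H}. There is $C=C(\alpha)$ such that, if $C\eta\le\ell\le\rho/C$, every minimizer of \eqref{energy} has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Price of robustness:}
\[
C^{-1}\ell^{2\alpha-1}\le\Delta\le C\ell^{2\alpha-1},\qquad C^{-1}p\rho\ell\le D\le Cp\rho\ell .
\]
\item \emph{Length of the veins:} for $\eta^2\le m\le1/C$,
\[
C^{-1}m^{-1/2}\le\Hh^1(\{\theta>m\})\le Cm^{-1/2}.
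\]
\item \emph{Decay of the loops below $\ell$:} for all $r,\e\in(0,1)$,
\[
\Phi(r,\e)\le C\e^{-2/5}(r/\ell)^{\frac{1-2\alpha}5}.
\]
Moreover every rectifiable cycle $Z$ with $\|Z\|\le\mu$, of any diameter, satisfies
\[
\|Z\|(\{\theta\le m\})\le C(m/\ell^2)^{\frac{1-2\alpha}4}\mu(\{\theta\le m\})\qquad\text{for }C\eta^2\le m\le1/C .
\]
\end{enumerate}
\end{theorem}

In particular $\Delta$ is of order $(hp\rho)^{\frac{1-2\alpha}{2-2\alpha}}$ regardless of the number of sinks, while the total cost is of order $N^{1-2\alpha}$. The last estimate says that veins of capacity much smaller than $\ell^2$ are mostly unavailable to closed flows. It does not exclude small loops of very small capacity; see Section \ref{sec:comparison}.

The main difficulty in Theorem \ref{thm:loops} is that resilience alone forces no small loop: a network of parallel veins survives every disc (Example \ref{ex:parallel}). The proof shows that this is essentially the only obstruction. A point which is not surrounded by a circulation is the tip of a \emph{slit}, a long curve which crosses little capacity. If a slit bends, the hole can close it off and isolate many sinks. Hence slits are nearly straight, and the network between them is divided into long channels. We then prove that many long channels are too expensive for a minimizer.

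\subsection{Relations with results in the literature}
For classical branched transport we refer to \cite{Xia,MSM,BCM}. Xia modeled leaves by optimal trees in \cite{XiaLeaf}, and the pay-off term comes from \cite{XiaXu}. Cycles in minimizers of multi-material transport are discussed in \cite{MMT}, and scaling laws for networks without damage are proved in \cite{BW}.

The idea that damage explains nested loops is due to Katifori, Sz\"oll\H osi and Magnasco \cite{KSM}, who observed them numerically in a resistor network with a random broken bond. They, and independently Corson \cite{Corson}, also found loops under fluctuating loads. Kaiser, Ronellenfitsch and Witthaut \cite{KRW} analyzed the discontinuous transition by which loops form in such discrete models. Brand et al.\ \cite{Brand} study how reliability scales with the number of redundant links. Holden et al.\ \cite{Holden} derive a length scale for adaptive networks from a continuum instability. To our knowledge, neither a hierarchy of loops nor its cut-off length had been established for global minimizers of a model with damage.

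Three classical ideas are used below. Lemma \ref{lem:feed} is a variant of the dyadic irrigation of \cite{Xia} which avoids the hole. Building a planar flow from distances in the dual graph goes back to Hassin \cite{Hassin}. Inequality \eqref{stab} quantifies the concavity argument which rules out cycles in \cite{Xia,BCM}.

\section{Notations}

We fix a minimizer $(\mu,\{T_i\})$, with $\mu=\theta\Hh^1\llcorner E$ and $E,\theta$ Borel. Positive constants $C,c$ depend only on $\alpha$ and may change from line to line. For $BV$ functions and their one-dimensional sections we refer to \cite{AFP}.

\begin{longtable}{lp{0.78\textwidth}}
$|A|$ & Lebesgue measure of the set $A$;\\
$\llbracket\gamma\rrbracket$ & Current associated with the curve $\gamma$;\\
$\nu_i$ & Served demand $(\partial T_i)^+$, so that $\partial T_i=\nu_i-\nu_i(X)\delta_o$;\\
$\omega_i$ & Deficit $\nu^+\llcorner(X\setminus S_i)-\nu_i\ge0$, so that $D=\sum_{i\ge1}a_i\omega_i(X)$;\\
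$D_r$ & Loss near the hole, $\sum_{i\ge1}a_i\omega_i(\{\dist(\cdot,S_i)\le2r\})\le D$;\\
$\Lambda$ & $\sup_{m>0}\sqrt m\,\Hh^1(\{\theta>m\})$;\\
$s(q)$ & Side of the square $q$.
\end{longtable}

Up to an additive constant, the energy \eqref{energy} of a competitor equals
\begin{equation}\label{F}
\mathbb F=\Ma(\mu)+2(1-p)h_0\,\omega_0(X)+2hD .
\end{equation}
Since there is one sink in each square of side $\eta$, we have
\begin{equation}\label{count}
\nu^+(A)\le|\{\dist(\cdot,A)\le2\eta\}|,\qquad\big|\nu^+(A')-|A'|\big|\le C\eta r,
\end{equation}
for every set $A$ and every convex $A'\subseteq\Omega$ of diameter at most $2r$, with $r\ge\eta$.

If $\tau$ is the unit tangent to $E$ and $g\ge0$ is Borel, the coarea formula gives
\begin{equation}\label{coarea}
\int_{\mathbb R}\ \sum_{x\in E,\ x_2=y}g(x)\dd y=\int_Eg\,|\tau_2|\dd\Hh^1\le\int_Eg\dd\Hh^1,
\end{equation}
and likewise for vertical lines. Hence, if $G$ is the union of the lines of a grid of mesh $t$, the mean of $\sum_{E\cap G}g$ over the translates of $G$ is at most $\frac2t\int_Eg\dd\Hh^1$. Finally,
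\begin{equation}\label{layer}
\int_E\min\{\theta,m\}\dd\Hh^1=\int_0^m\Hh^1(\{\theta>s\})\dd s\le2\Lambda\sqrt m .
\end{equation}

\section{Cuts and feeding networks}

We first recall the decomposition of currents into curves, see \cite{Smirnov,PS} and \cite[Section 3]{DMM}.

\begin{proposition}\label{prop:dec}
For every rectifiable normal $1$-current $T$ in $X$ there are a rectifiable current $T'$, with $\partial T'=\partial T$ and $\|T'\|\le\|T\|$, and a finite measure $\pi$ on simple Lipschitz curves, such that
\[
T'=\int\llbracket\gamma\rrbracket\dd\pi,\qquad\|T'\|=\int\Hh^1\llcorner\gamma\dd\pi .
\]
The initial and final points of the curves are distributed as $(\partial T)^-$ and $(\partial T)^+$.
\end{proposition}

We replace each $T_i$ by $T_i'$, which affects none of the statements, and call $\pi_i$ its decomposition. Almost every curve of $\pi_i$ joins $o$ to a sink, avoids $S_i$, and lies in $E$ up to an $\Hh^1$-null set. By Fubini's theorem the multiplicity of $T_i$ is $\pi_i(\{\gamma\ni x\})\le1$, so minimality forces $\theta\le1$. After removing a null set from $E$,
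\[
\pi_i(\{\gamma\ni x\})\le\theta(x)\le1\qquad\text{for all }x\in E\text{ and all }i .
\]

Almost every horizontal or vertical line has the following properties: it contains no sink; the sum of $\theta$ over its intersection with $E$ is finite; and, for each $i$, $\pi_i$-a.e.\ curve meets it only at points of $E$. The last one follows from Fubini's theorem, since an $\Hh^1$-null set has null projections. We fix a Borel family of such lines of full measure, and call them \emph{good}.

A \emph{cut} is a finite union $\Gamma$ of closed segments of good lines. Its \emph{capacity} is
\[
\cp(\Gamma):=\sum_{x\in E\cap\Gamma}\theta(x).
\]
Suppose that we select measurably a point of $\gamma\cap\Gamma$ on some of the curves of $\pi_i$. Then the distribution of the selected points is at most $\theta\Hh^0\llcorner(E\cap\Gamma)$. In particular
\begin{equation}\label{cut}
\nu_i(W)\le\cp(\Gamma)\qquad\text{if $W\subseteq\Omega$ is open and }\partial W\subseteq\Gamma\cup S_i .
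\end{equation}

Most of our competitors come from the next lemma. The point is that one network serves all damages. Dyadic subsquares are taken half-open, so that each generation is a partition.

\begin{lemma}\label{lem:feed}
Let $Q$ be either $Q_0$ or a square in $\Omega$ with $s(Q)\le\rho/20$. Let $w(q)\ge0$ be bounded weights on its dyadic subsquares, with $\sum_qs(q)w(q)^\alpha<\infty$. There are a network $\mu_w$ with
\[
\Ma(\mu_w)\le C\sum_qs(q)w(q)^\alpha
\]
and points $o_i$, all equal to $o$ if $Q=Q_0$, with the following property. For every $i$ and every positive measure $\sigma$ on $Q\setminus S_i$ with $\sigma(q)\le w(q)$ for all $q$, there is a rectifiable current $R$ with
\[
\|R\|\le\mu_w,\qquad\supp R\subseteq X\setminus S_i,\qquad\partial R=\sigma-\sigma(X)\delta_{o_i}.
\]
\end{lemma}

\begin{proof}
For $e\in\{\pm e_1,\pm e_2\}$ let $q^e\in X$ be the center of $q$ translated by $2s(q)e$. For each $q\ne Q$, with parent $\hat q$, and each $e$, put capacity $w(q)$ on the segment $[\hat q^e,q^e]$, whose length is at most $3s(q)$. If $Q=Q_0$, the points $Q^e$ lie on $\partial X$, and we also put capacity $w(Q)$ on $\partial X$. Let $\mu_w$ be the sum of these measures. The bound on its cost follows from subadditivity.

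Let $i\ge1$. For $x\in Q\setminus S_i$ choose measurably $e=e(x)$ with $e\cdot(x-z_i)\ge\frac12|x-z_i|$. If $s(Q)\le\rho/20$, the best choice for one point, which achieves the factor $1/\sqrt2$, works for all points of $Q\setminus S_i$. In this case we take $e$ constant and $o_i=Q^e$. For every $q\ni x$,
\[
(q^e-x)\cdot(x-z_i)\ge\big(s(q)-s(q)/\sqrt2\big)|x-z_i|\ge0 .
\]
Hence the polygonal curve from $Q^e$ to $x$ through the points $q^e$, $q\ni x$, lies in the half-plane $\{y:(y-x)\cdot(x-z_i)\ge0\}$, which misses $S_i$. If $Q=Q_0$ we precede it by an arc of $\partial X$ from $o$ to $Q^e$. Integrating these curves with respect to $\sigma$ gives $R$. For $i=0$ take $e=e_1$.
\end{proof}

\section{A priori bounds for minimizers}

\begin{proposition}\label{prop:bounds}
The following estimates hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\alpha=\frac12$, then $\Lambda\le CL$ and $D\le CLp\rho\ell$.
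\item If $\alpha>\frac12$, then $\mu(X)\le C$, and $D_r\le Cp\rho r(\ell/r)^{2-2\alpha}$ for $\eta\le r\le\rho$.
\item If $\alpha<\frac12$, then $\omega_0=0$, $\ 0\le\Delta\le C\ell^{2\alpha-1}$, $\ D\le Cp\rho\ell$ and $\Lambda\le C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Sums over $s$ run over the sides of the dyadic subsquares of $Q_0$.

\step{A network without losses}
A generation of side $s\ge\eta$ contributes at most $Cs^{2\alpha-1}$ to $\sum s(q)\nu^+(q)^\alpha$, by \eqref{count}. A generation of side $s<\eta$ contributes at most $s\eta^{2\alpha-2}$. Thus, for $r\ge\eta$,
\begin{equation}\label{sum}
\sum_{s(q)\le r}s(q)\nu^+(q)^\alpha\le C\eta^{2\alpha-1}+C\sum_{\eta\le s\le r}s^{2\alpha-1}.
\end{equation}
Lemma \ref{lem:feed} with $w=\nu^+$ gives a competitor whose deficits all vanish. Therefore
\begin{equation}\label{rough}
\mathbb F\le C\eta^{2\alpha-1}\ \text{ if }\alpha<\tfrac12,\qquad\mathbb F\le C\log N\ \text{ if }\alpha=\tfrac12,\qquad\mathbb F\le C\ \text{ if }\alpha>\tfrac12 .
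\end{equation}
For $\alpha=\frac12$ we have $\Lambda\le\Ma(\mu)$ and $1/h=p\rho\ell$, so (a) follows. For $\alpha>\frac12$ we get $\mu(X)\le\Ma(\mu)\le C$, because $\theta\le1$.

\step{Feeding the rim of the hole}
Let $\alpha>\frac12$ and $\sigma_i=\omega_i\llcorner\{\dist(\cdot,S_i)\le2r\}$ for $i\ge1$. This measure lives on an annulus of width $2r$, so \eqref{count} gives $\sigma_i(q)\le Crs(q)$ when $s(q)>r$. Take $w(q)=Crs(q)$ for these squares and $w(q)=\nu^+(q)$ for the others. By \eqref{sum},
\[
\Ma(\mu_w)\le Cr^{2\alpha-1}+C\sum_{s>r}s^{-1}(rs)^\alpha\le Cr^{2\alpha-1}.
\]
Add $\mu_w$ to $\mu$, and add to $T_i$ the current of Lemma \ref{lem:feed} which feeds $\sigma_i$. This lowers $D$ by $D_r$. Hence $2hD_r\le Cr^{2\alpha-1}$, which is (b).

\step{The intact leaf is fully served}
From now on $\alpha<\frac12$. Suppose that a sink $y$ has $\nu_0(\{y\})<\eta^2$. If $\nu_0(\{y\})\le\eta^2/2$, add the segment from $o$ to $y$, with multiplicity $\eta^2/2$, to $T_0$ and to $\mu$. This costs at most $12$ and gains at least $C_0N$, by \eqref{H}. Otherwise, for small $t>0$, multiply by $1+t$ both $\mu$ and the weight of the curves of $\pi_0$ ending at $y$. This costs at most $CtN$ by \eqref{rough}, and gains at least $C_0tN$. Both cases are impossible for large $C_0$. So $\omega_0=0$, that is $\partial T_0=\nu$, and in particular $\Delta\ge0$.

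\step{Tails}
Let $t\in[\eta,\frac14]$ and let $G$ be the union of the lines of a grid of mesh $t$ containing no sink. The \emph{tail} of a curve from $o$ to a sink is the part following its last point on $G$. It stays within distance $2t$ of the sink, hence in $Q_0$. Consider a weighted family of such curves whose final points have distribution at most $\nu^+$. By \eqref{count}:
\begin{itemize}
\item[--] the tails through any given point have total weight at most $64t^2$;
\item[--] the tails starting in a square $q$ with $s(q)\ge t$ have total weight at most $Cs(q)^2$.
\end{itemize}
Given a finite measure $\bar\sigma$ on $G\cap Q_0$, let $w(q)=Cs(q)^2$ if $s(q)\ge t$, and $w(q)=\bar\sigma(q)$ otherwise. At most $C/(st)$ squares of side $s<t$ meet $G$. By H\"older's inequality,
\begin{equation}\label{tails}
\Ma(\mu_w)\le C\sum_{s\ge t}s^{2\alpha-1}+C\sum_{s<t}s\,(st)^{\alpha-1}\bar\sigma(X)^\alpha\le Ct^{2\alpha-1}\big(1+\bar\sigma(X)^\alpha\big).
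\end{equation}
Suppose that the tails avoid $S_i$ and that their initial points have distribution at most $\bar\sigma$. Then Lemma \ref{lem:feed} feeds these points from $o$ inside $\mu_w$. Adding the tails, we get a recovery plan for $S_i$ which serves the same demand as the original family.

\step{Comparison with the classical network}
Let $T^*$ be a minimizer in the definition of $\Delta$, decomposed by Proposition \ref{prop:dec}. Take $t=\ell$, and let $\bar\sigma$ be the distribution of the initial points of its tails, which has mass $1$. Build the network $\|T^*\|+\mu_w$, and use $T^*$ when there is no damage. For $i\ge1$ use the tails whose sinks are at distance greater than $2\ell$ from $S_i$. The deficit is at most $C\rho\ell$ by \eqref{count}. Minimality, \eqref{F} and \eqref{tails} yield
\[
\Delta+2hD\le C\ell^{2\alpha-1}+Chp\rho\ell\le C\ell^{2\alpha-1}.
\]
This proves the bounds on $\Delta$ and $D$.

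\step{Length of the thick veins}
Note that $\Lambda\le\Ma(\mu)<\infty$, since $\theta\le1$ and $\alpha<\frac12$. Let $t\in[\eta,\frac14]$ and $m=64t^2$. By averaging and \eqref{layer}, we can choose a grid of good lines such that
\[
\bar\sigma:=\min\{\theta,m\}\Hh^0\llcorner(E\cap G\cap Q_0)
\]
has mass at most $C\Lambda$. For each $i$, the tails of $\pi_i$ have multiplicity at most $\min\{\theta,m\}$, and their initial points have distribution at most $\bar\sigma$. So the network $\min\{\theta,m\}\Hh^1\llcorner E+\mu_w$ serves the same demands $\nu_i$ as $\mu$. By minimality and \eqref{tails},
\[
(2^\alpha-1)m^\alpha\Hh^1(\{\theta>2m\})\le Cm^{\alpha-1/2}(1+\Lambda^\alpha).
\]
Thus $\sqrt s\,\Hh^1(\{\theta>s\})\le C(1+\Lambda^\alpha)$ for all $s\ge128\eta^2$. For smaller $s$ this quantity is at most $s^{1/2-\alpha}\Ma(\mu)\le C$, by \eqref{rough}. Hence $\Lambda\le C(1+\Lambda^\alpha)$, and so $\Lambda\le C$.
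\end{proof}

\section{Existence of loops}

In this section we prove Theorem \ref{thm:loops}, by means of the following estimate.

\begin{proposition}\label{prop:loops}
Let $\e\in(0,1)$ and $\e^{-2}\eta\le r\le\e^2\rho$. If $\alpha>\frac12$, assume also $r\ge\ell$. Then
\[
\Phi(r,\e)\ge1-CL\e^\kappa-C\e^{-3}\frac{D_r}{p\rho r}.
\]
\end{proposition}

\begin{proof}
Since $L\ge1$, we may assume that $\e$ is smaller than a constant depending on $\alpha$. We only consider squares $Q$ of the grid of side $r$ which are contained in $\Omega$. The rest of $\Omega$ has area at most $4r\le\e$.

\step{Construction of the circulation}
For $x\in\operatorname{int}Q$ on a good line, let $u_Q(x)$ be the infimum of $\cp(\Gamma)$ over the polygonal curves $\Gamma$ which run along good lines from $x$ to $\mathbb R^2\setminus\operatorname{int}Q$. Set $u_Q=0$ outside $\operatorname{int}Q$. This function is Lebesgue measurable, since its strict sublevel sets are countable unions of projections of Borel sets. The same applies to the sets $U$ below.

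If $x,x'$ lie on the same good line, then $|u_Q(x)-u_Q(x')|\le\cp([x,x'])$. Integrating over the lines and using \eqref{coarea}, we find that $u_Q\in BV(\mathbb R^2)$, with
\[
|D_1u_Q|\le|\tau_2|\mu,\qquad|D_2u_Q|\le|\tau_1|\mu .
\]
Hence $|Du_Q|\le\mu$, and $u=\sum_Qu_Q$ is a circulation at scale $r$.

If $x\in\operatorname{int}Q$ and $u(x)<\e r^2$, then $x$ has a \emph{slit}. By this we mean a polygonal curve $\Gamma_x$ along good lines, from $x$ to a point $\bar x\in\partial Q$, with $\Gamma_x\setminus\{\bar x\}\subset\operatorname{int}Q$ and $\cp(\Gamma_x)<\e r^2$. We have to show that few points have a slit.

\step{Most squares are resilient}
We call $Q$ \emph{resilient} if, for every closed half-plane $H$ whose boundary meets $Q$, there is $i\ge1$ with
\begin{equation}\label{res}
H\cap Q\subseteq S_i,\qquad(\nu^+-\nu_i)(Q\setminus H)\le\e r^2 .
\end{equation}
Write $H=\{y:(y-y_0)\cdot e\ge0\}$, with $y_0\in Q$ and $|e|=1$. Let $\xi=c_1\e$, with $c_1$ small, and consider the centers
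\[
z=y_0+(\rho-s)e',\qquad5\xi r\le s\le6\xi r,\quad|e'|=1,\quad|e'-e|\le\xi .
\]
They fill an annular sector in $Q_0$ of width $\xi r$ and length at least $\xi\rho$. Since $\eta\le\e^2r$, the damages centered in this sector have total probability at least $cp\xi^2\rho r$.

For $y\in Q$ and $v=y-y_0$ we have $|v\cdot(e'-e)|\le2\xi r$. By Pythagoras' theorem and $r\le\xi\rho$,
\[
0\le|y-z|-(\rho-s-v\cdot e')\le2r^2/\rho\le2\xi r .
\]
Thus $|y-z|<\rho$ if $v\cdot e\ge0$, and $|y-z|\ge\rho$ if $v\cdot e\le-8\xi r$. Each of these damages therefore contains $H\cap Q$. By \eqref{count} it also satisfies $\nu^+(S_i\cap Q\setminus H)\le C\xi r^2\le\e r^2/2$, if $c_1$ is small.

If no index satisfies \eqref{res}, then all these damages have $\omega_i(Q)\ge\e r^2/2$, and $Q$ is within distance $2r$ of each of them. So $Q$ contributes at least $c\e^3p\rho r^3$ to $D_r$. It follows that the non-resilient squares have total area at most $C\e^{-3}D_r/(p\rho r)$.

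\step{Slits are nearly straight}
From now on $Q$ is resilient. The \emph{odd set} of a closed polygonal curve in $Q$ is the open set of points off the curve with odd winding number. Suppose that the curve lies in $\Gamma\cup H$, where $\Gamma$ is a cut and $H$ is as above. By \eqref{cut} and \eqref{res}, its odd set $W$ satisfies
\begin{equation}\label{odd}
\nu^+(W\setminus H)\le\cp(\Gamma)+\e r^2 .
\end{equation}
Close a slit $\Gamma_x$ by its \emph{chord} $[x,\bar x]$, and let $W_x$ be the union of the resulting odd set and the chord. Apply \eqref{odd} to the two half-planes bounded by the line of the chord, and \eqref{count} to the part of this line in $Q$. We obtain
\begin{equation}\label{straight}
\nu^+(W_x)\le C\e r^2 .
\end{equation}
Recall that no sink lies on a cut. Hence, for a sink outside $W_x$, replacing $\Gamma_x$ by its chord in a closed curve does not change the parity of the winding number.

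Let $\beta\in(0,\frac12)$, to be chosen. Let $U$ be the set of points of resilient squares $Q$ which are at distance at least $\beta r$ from $\partial Q$ and have a slit ending on the top side. The other three sides are treated in the same way, and the points closer to the boundary of their square fill an area at most $4\beta$. It therefore suffices to find $\beta$ such that
\begin{equation}\label{goal}
\min\{1,\beta+|U|\}\le CL\e^\kappa .
\end{equation}

\step{Conclusion for $\alpha\le\frac12$}
Let $x,x'\in U\cap Q$ lie on the same good horizontal line, and let $P$ be the open region between their chords. It is a trapezoid, a triangle, or a union of two triangles, and has height at least $\beta r$. Every affine function $f$ satisfies $f(0)=\int_0^1(4-6s)f(s)\dd s$, hence $\int_0^1|f|\ge|f(0)|/4$. Therefore $|P|\ge\beta r|x-x'|/4$.

Consider the closed curve formed by $\Gamma_x$, $[\bar x,\bar x']$, $\Gamma_{x'}$ and $[x',x]$. Its odd set contains all sinks of $P\setminus(W_x\cup W_{x'})$. We apply \eqref{odd} with $H$ the half-plane above $Q$. Together with \eqref{count} and \eqref{straight}, this gives
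\begin{equation}\label{channel}
\cp([x,x'])\ge\tfrac14\beta r|x-x'|-C_1\e r^2 .
\end{equation}

Choose $\beta^6=16C_1\e$ and set $m=\beta^6r^2/16$. Divide the part of each good horizontal line in $Q$ into equal segments $J$ of length $t\in[\beta^4r/2,\beta^4r]$. If $\Hh^1(U\cap J)>\beta t$, then $J$ contains two points of $U$ at distance at least $\beta t$. In that case \eqref{channel} gives $\cp(J)\ge m$, and so $\sum_{E\cap J}\min\{\theta,m\}\ge m$. Summing over all segments in all resilient squares, for every good height $y$ we get
\[
\Hh^1(U\cap\{x_2=y\})\le\beta+\frac{2t}m\sum_{x\in E,\ x_2=y}\min\{\theta(x),m\}.
\]
By \eqref{coarea}, \eqref{layer} and Proposition \ref{prop:bounds},
\[
|U|\le\beta+4\Lambda t/\sqrt m\le(1+16\Lambda)\beta\le CL\e^{1/6},
\]
which proves \eqref{goal}.

\step{Channels for $\alpha>\frac12$}
Here we have no bound on $\Lambda$, and we use minimality inside $Q$. Let $\beta\ge\e^{1/10}$ and $K=\lceil\e^{-1/10}\rceil$. Suppose that a good horizontal line meets $U\cap Q$ in a set of length at least $\beta r$. We claim that
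\begin{equation}\label{claim}
\beta\le C_2L^2\e^{2\kappa},
\end{equation}
with $C_2=C_2(\alpha)\ge1$.

Choose points $x^0,\dots,x^K\in U\cap Q$ on this line, at mutual distance at least $d=\beta r/(4K)$. Let $\Sigma$ be the union of their slits, so that $\cp(\Sigma)\le(K+1)\e r^2$. Let $Q^+$ be the part of $\operatorname{int}Q$ above the line, and parametrize its height by $s\in[0,1]$.

The difference of the abscissae of two chords is an affine function $f(s)$ with $|f(0)|\ge d$. These functions have at most $K^2$ zeros in total. So there is an interval $I\subset(\frac13,\frac23)$ of length $cK^{-2}$ at distance at least $cK^{-2}$ from all the zeros, and $|f|\ge cdK^{-2}$ on $I$ for every $f$. Over $I$, consecutive chords thus bound $K$ trapezoids $P_1,\dots,P_K$, with
\begin{equation}\label{trap}
|P_k|\ge c\beta^2K^{-5}r^2\ge c\e^{7/10}r^2 .
\end{equation}

Close the slit of $x^j$ along the part of $\partial Q^+$ which contains the left side, and let $\chi_j$ be the parity of the winding number of this curve. The map $\chi=(\chi_0,\dots,\chi_K)$ is locally constant on $Q^+\setminus\Sigma$. If slits are replaced by chords, $\chi_j$ becomes the indicator of the region to the left of the $j$-th chord. The resulting map takes distinct constant values $b_1,\dots,b_K$ on the trapezoids, none equal to $(0,\dots,0)$ or $(1,\dots,1)$. Define the \emph{channels}
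\[
V_k:=\{x\in Q^+\setminus\Sigma:\chi(x)=b_k\}.
\]
They are disjoint open polygonal sets, and $V_k$ contains all sinks of $P_k\setminus\bigcup_jW_{x^j}$. Near the left side of $Q^+$ we have $\chi=(1,\dots,1)$, and near the right side $\chi=(0,\dots,0)$. Hence $\partial V_k$ lies in the union of $\Sigma$ and the horizontal sides of $Q^+$.

Let $g_k(y)$ be the sum of $\theta$ over $E\cap V_k\cap\{x_2=y\}$. Take good heights $y^-$ and $y^+$ in the lower and upper third of $Q^+$. Apply \eqref{cut} to $V_k\cap\{y^-<x_2<y^+\}$, with the index $i$ given by \eqref{res} for the half-plane above $Q$. By \eqref{count}, \eqref{straight} and \eqref{trap},
\[
g_k(y^-)+g_k(y^+)\ge c\e^{7/10}r^2-CK\e r^2\ge2m_0,\qquad m_0:=\e^{4/5}r^2 .
\]
So $g_k\ge m_0$ at all good heights in one of these two thirds. Since $\int g_k\dd y\le\mu(X)\le C$, we also have $g_k\le C/(\beta r)$ on half of that third.

As $\ell\le r\le\e^2$, the range $[m_0,C/(\beta r)]$ is covered by at most $CL$ intervals $[2^jm_0,2^{j+1}m_0)$, $j\ge0$. We apply the pigeonhole principle first to the heights and then to the channels. We find $m\ge m_0$ and $n\ge cK/L$ indices $k$ such that $m\le g_k<2m$ on a set $Y_k$ of good heights of measure at least $c\beta r/L$. For these indices choose $y_k^-<y_k^+$ in $Y_k$ with half of $Y_k$ between them, and set
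\[
O:=\bigcup_k\big(V_k\cap\{y_k^-<x_2<y_k^+\}\big),\qquad\Gamma:=\Sigma\cup\bigcup_{k,\pm}\big(V_k\cap\{x_2=y_k^\pm\}\big).
\]
Then $\Gamma$ is a cut containing $\partial O$, and $\cp(\Gamma)\le5nm$. By \eqref{cut} and \eqref{res}, $\nu^+(O)\le6nm$. By \eqref{coarea} and subadditivity on each line,
\begin{equation}\label{expensive}
\Ma(\mu\llcorner O)\ge\sum_k\int_{y_k^-}^{y_k^+}g_k(y)^\alpha\dd y\ge c\,n\,m^\alpha\beta r/L .
\end{equation}

\step{Merging the channels}
Let $\sigma=\theta\Hh^0\llcorner(E\cap\Gamma)+\nu^+\llcorner O$, and apply Lemma \ref{lem:feed} in $Q$ with $w=\sigma$. By H\"older's inequality and $\alpha>\frac12$,
\[
\Ma(\mu_w)\le C\sum_{j\ge0}2^{-j}r\,4^{j(1-\alpha)}\sigma(X)^\alpha\le Cr(nm)^\alpha .
\]
Fix any $i\ge0$. From each curve of $\pi_i$ which meets $\overline O$, delete the part between its first and last points in $\overline O$. The first point lies on $\Gamma$, and the last one lies on $\Gamma$ or is a sink in $O$ where the curve ends. Their distributions $\sigma',\sigma''$ therefore satisfy $\sigma',\sigma''\le\sigma$. They also have equal mass and live on $Q\setminus S_i$.

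Let $R',R''$ be the corresponding currents of Lemma \ref{lem:feed}. The boundary of $R''-R'$ is $\sigma''-\sigma'$, so this current can replace the deleted parts. We obtain a recovery plan with the same boundary as $T_i$ in the network $\mu\llcorner(X\setminus O)+2\mu_w$. Minimality gives $\Ma(\mu\llcorner O)\le Cr(nm)^\alpha$. Comparing with \eqref{expensive}, we find $\beta\le CLn^{\alpha-1}\le CL^2K^{\alpha-1}$, which is \eqref{claim}.

Now take $\beta=2C_2L^2\e^{2\kappa}\ge\e^{1/10}$. If $\beta\ge\frac12$ the proposition is trivial. Otherwise \eqref{claim} fails, so every good horizontal line meets each $U\cap Q$ in length less than $\beta r$. Hence $|U|\le\beta$, and \eqref{goal} follows from $\min\{1,2\beta\}\le\sqrt{2\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loops}]
Proposition \ref{prop:loops} applies because $\eta\le\ell\le\e^{1/\kappa}r$. By Proposition \ref{prop:bounds}, the ratio $D_r/(p\rho r)$ is at most $CL\ell/r$ if $\alpha\le\frac12$, and at most $C(\ell/r)^{2-2\alpha}$ if $\alpha>\frac12$. In both cases it is at most $CL\e^{20}$.
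\end{proof}

\section{Sharpness for $\alpha<1/2$}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The upper bounds in (i) and (ii) are in Proposition \ref{prop:bounds}(c).

\step{Length of the veins}
Let $t\in[4\eta,\frac14]$ and take a grid of good lines of mesh $t$. At least $1/(4t^2)$ of its squares $q$ lie in $\Omega$, and each has $\nu^+(q)\ge t^2/4$. Since $\nu_0=\nu^+$, inequality \eqref{cut} gives $\sum_{E\cap\partial q}\min\{\theta,t^2\}\ge t^2/4$. Summing over $q$ and averaging over the translates of the grid, we get
\[
ct\le\int_E\min\{\theta,t^2\}\dd\Hh^1\le2\Lambda\sqrt\lambda\,t+t^2\Hh^1(\{\theta>\lambda t^2\})\qquad\forall\lambda\in(0,1).
\]
A small constant $\lambda\le\frac1{16}$ yields the lower bound in (ii).

\step{The cost of a cycle}
There is $c>0$ such that
\[
1-\tfrac12\big(|f+\tfrac z4|^\alpha+|f-\tfrac z4|^\alpha\big)\ge cz^2\qquad\text{for }|f|,|z|\le1 .
\]
For $|f|\ge\frac12$ this follows from $|f|^\alpha\le1$ and the uniform concavity of $t^\alpha$ on $[\frac14,\frac54]$. For $|f|\le\frac12$ the left-hand side is at least $1-(3/4)^\alpha$.

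Let $Z$ be a rectifiable cycle with $\|Z\|=\zeta\Hh^1\llcorner E\le\mu$. Both currents $T_0\pm Z/4$ have boundary $\nu$, so they are admissible in the classical problem. Orient $E$, and apply the inequality above to the signed multiplicities of $T_0$ and $Z$ divided by $\theta$. Integrating against $\theta^\alpha\Hh^1$, we find
\begin{equation}\label{stab}
c\int_E\theta^{\alpha-2}\zeta^2\dd\Hh^1\le\Ma(\mu)-\tfrac12\sum_\pm\Ma(\|T_0\pm Z/4\|)\le\Delta .
\end{equation}
Since $\Lambda\le C$, we have $\int_{E\cap\{\theta\le m\}}\theta^{2-\alpha}\dd\Hh^1\le Cm^{3/2-\alpha}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{thin}
\|Z\|(\{\theta\le m\})\le C\Delta^{1/2}m^{\frac34-\frac\alpha2}\qquad\forall m>0 .
\end{equation}
For a small constant $\lambda$ and $\eta^2/\lambda\le m\le1/C$, part (ii) gives
\[
\mu(\{\theta\le m\})\ge\lambda m\big(\Hh^1(\{\theta>\lambda m\})-\Hh^1(\{\theta>m\})\big)\ge c\sqrt m .
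\]
Together with \eqref{thin} and $\Delta\le C\ell^{2\alpha-1}$, this proves the second assertion of (iii).

\step{Circulations at small scales}
Let $u$ be a circulation at scale $r$, and color the squares as a chessboard. Squares of the same color meet only at corners. Hence, for each color, the sum of the rotated gradients of the functions $u\mathbf 1_Q$ is a rectifiable cycle whose mass measure is $\sum|D(u\mathbf 1_Q)|\le\mu$. So \eqref{thin} also holds with $\|Z\|$ replaced by $\vartheta:=\sum_Q|D(u\mathbf 1_Q)|$.

Consider a.e.\ horizontal line, and its intersection $J$ with a square $Q$. Suppose that $u\ge\e r^2$ on a subset of $J$ of positive length. Then the variation of $u\mathbf 1_Q$ along the line, which is concentrated on $E\cap J$, is at least $\e r^2$. Either $J$ contains a point with $\theta>m$, or all this variation lies in $\{\theta\le m\}$. Summing over $Q$ and integrating over the lines,
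\[
|\{u\ge\e r^2\}|\le2r\,\Hh^1(\{\theta>m\})+\frac{\vartheta(\{\theta\le m\})}{\e r}.
\]
Put $m=K^2r^2$ with $K\ge1$, and $b=\e^{-1}(\Delta r^{1-2\alpha})^{1/2}$. The right-hand side is at most $C/K+CK^{3/2}b$. Optimizing in $K$ when $b\le1$, and using $\Phi\le1$ otherwise, we obtain
\begin{equation}\label{phi}
\Phi(r,\e)\le C\big(\e^{-2}\Delta\,r^{1-2\alpha}\big)^{1/5}.
\end{equation}
Since $\Delta\le C\ell^{2\alpha-1}$, this completes the proof of (iii).

\step{Lower bounds on the cost and on the loss}
Fix $\e=\e(\alpha)$ so small that the term $CL\e^\kappa$ in Proposition \ref{prop:loops} is at most $\frac14$. Set
\[
r=A\max\{\eta,\,D/(p\rho)\},
\]
with $A=A(\alpha)\ge\e^{-2}$ so large that the last term in that proposition is at most $\frac14$. We know that $r\le CA\ell$, so $r\le\e^2\rho$ if $\ell/\rho$ is small enough. Then $\Phi(r,\e)\ge\frac12$, and \eqref{phi} gives
\[
\Delta\ge cr^{2\alpha-1}\ge c\ell^{2\alpha-1}.
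\]
The first inequality and $\Delta\le C\ell^{2\alpha-1}$ also give $r\ge c\ell$. If $\eta/\ell$ is small enough, the maximum defining $r$ must be attained by $D/(p\rho)$. Hence $D\ge cp\rho\ell$.
\end{proof}

\section{Comparison between the regimes}\label{sec:comparison}

\subsection{Resilience and optimality}
A small loss does not by itself imply the conclusion of Theorem \ref{thm:loops}.

\begin{example}\label{ex:parallel}
Give capacity $1$ to $\partial X$ and to the horizontal segment across $X$ through each sink. A disc which does not contain a given sink misses one of the two horizontal half-lines issuing from it. So this network admits recovery plans with $D=0$. On the other hand, in a square of side $r\le1$ meeting $\Omega$ it consists of disjoint segments, and therefore $\Phi(r,\e)=0$ for all $\e>0$.
\end{example}

Thus damage requires each region to have two exits, while it is the concavity of the cost which selects reticulate over parallel veins.

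\subsection{The exponent $1/2$}
The veins of scale $s$ cost about $s^{2\alpha-1}$. For $\alpha<\frac12$ the coarse part of the network is therefore cheap, and can be rebuilt from scratch. This is how we proved $\Lambda\le C$. For $\alpha>\frac12$ the coarse part dominates the cost. Our local argument then merges only channels of comparable capacity, which is the source of the logarithm in Theorem \ref{thm:loops}. We do not know whether the logarithms can be removed, nor whether the hierarchy stops at $\ell$ when $\alpha\ge\frac12$.

\subsection{Capacity and topology}
Theorem \ref{thm:sharp}(iii) weighs loops by the flow they can carry. It gives no upper bound on the first Betti number of the network, which also counts loops of arbitrarily small capacity or size. Theorem \ref{thm:loops} shows that this number is at least $c\ell^{-2}$ under the assumptions of Theorem \ref{thm:sharp}. Whether it is at most $C\ell^{-2}$ remains open.

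\end{document}
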